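# Independent Component Analysis and U-statistics of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factorization measure of independent component analysis (ICA) is the squared $L_2$ distance between a density on $\mathbb R^d$ and the product of its marginals. For Besov smoothness $s<d/4$, Barbedor (2006) estimates it by U-statistics of order at most $2d+2$, with mean squared error $n^{-8s/(4s+d)}$. We show that no statistic of order $n^{o(1)}$ improves this exponent, whatever its kernel, although all the unknown functions of the model are univariate. More generally, for $0<\gamma\le1$ the minimax risk of statistics of order $n^\gamma$ is $n^{-\alpha(\gamma)+o(1)}$, where
$$\alpha(\gamma)=\min\Big\{1,\ \frac{8s}{4s+1},\ \frac{8s+4\gamma\,(d+(d-1)s)}{4s+d}\Big\}.$$
The dimension $d\ge2$ is fixed. The sources have bounded, compactly supported densities in a sufficiently large ball of $B_{s2\infty}$, and the unknown mixing matrix is bounded together with its inverse.

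## 1. Introduction

In ICA one observes $n$ independent copies of $X=AS\in\mathbb R^d$. The matrix $A$ is invertible and unknown, and the sources $S^1,\dots,S^d$ are independent with unknown densities (Comon, 1994). Write $f$ for the density of $X$ and $f^\star$ for the product of its marginals. The dependence created by mixing is quantified by the factorization measure
$$K(f)=\int (f-f^\star)^2 .$$

Barbedor (2006) studies five wavelet estimators of $K(f)$, built from plug-in statistics, U-statistics and sample splits. The best of them have mean squared error of order $n^{-1}+n^{-8s/(4s+d)}$, the usual rate for a quadratic functional in dimension $d$. An ICA density is determined by a matrix and $d$ functions of one variable, so one may hope that a better kernel would remove $d$ from the exponent. This paper determines how much can be gained and what the gain requires.

### Quadratic functionals and restricted estimators

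In dimension one, the rate $n^{-1}+n^{-8s/(4s+1)}$ for $\int f^2$ is due to Bickel and Ritov (1988); see also Birgé and Massart (1995). U-statistics of fixed order attain it for $\int f^3$ (Kerkyacharian and Picard, 1996) and for higher powers (Tchetgen et al., 2008). For pointwise density estimation, the ICA structure is known to give one-dimensional exponents, under the assumptions of Samarov and Tsybakov (2004) or of Lepski and Rebelles (2020).

The closest work is that of Cai and Low (2005), in the Gaussian sequence model. Quadratic rules are rate optimal for $\sum\theta_i^2$ on the quadratically convex classes of Donoho and Nussbaum (1990). Cai and Low show that on other classes they can lose a power of $n$, which thresholding recovers. That result compares degree two with no restriction at all. Lower bounds for polynomials of higher degree, or for sums of functions of few coordinates, are studied in high-dimensional problems (Kunisky et al., 2019; Schramm and Wein, 2022). We know of no earlier result giving the minimax exponent for an integral functional of a density as a function of the order of the statistic.

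### Order and accuracy in ICA

Say that a statistic has *order $m$* if it is a sum of terms, each involving at most $m$ observations. At any deterministic resolution, Barbedor's five estimators have order at most $2d+2$.

We prove that the exponent $8s/(4s+d)$ cannot be improved at any order $n^{o(1)}$, and we find the exact exponent at every order $n^\gamma$. For example, let $d=2$ and $s=1/4$. The best risk at order $n^\gamma$ is $n^{-2/3-3\gamma+o(1)}$ until $\gamma=1/9$, where the exponent becomes parametric. If $A$ is known, order $2d$ already gives the one-dimensional exponent, so the obstruction comes from the unknown matrix.

The lower bound rests on two limitations of a polynomial of degree $m$. It cannot ignore a weak oscillation of a source while measuring a strong one, and it cannot localize the mixing directions much more finely than $1/m$. The first argument uses Markov's inequality, as Nisan and Szegedy (1994) did for Boolean functions.

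The upper bound shows that these are the only limitations. It estimates a polynomial approximation without bias, following Lepski, Nemirovski and Spokoiny (1999). Our polynomial imitates a search for the directions in which the sources oscillate. The damping of one polynomial by another, where the first is uncontrolled, is akin to a device of Sherstov (2018).

Section 2 sets the notation, Section 3 states the rates and Section 4 proves the risk bounds. Auxiliary results are in two appendices.

## 2. Notations

**The model.** Fix $d\ge2$, $s>0$ and $L\ge L_0(d,s)$, with $L_0$ sufficiently large. Write $\hat\mu(\xi)=\int e^{i\xi\cdot x}d\mu(x)$. Let $\mathcal F$ be the set of densities of $AS$ such that $\|A\|,\|A^{-1}\|\le L$ and the independent sources have densities $p_\ell\le L$, supported in $[-L,L]$, with
$$\int_{|u|>R}|\hat p_\ell(u)|^2du\le LR^{-2s}\qquad(R\ge1).\tag{1}$$
Condition (1) is the Fourier description of a ball of $B_{s2\infty}$. Barbedor's proofs also use compact support and boundedness.

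We have $\hat f(\xi)=\prod_\ell\hat p_\ell((A^T\xi)_\ell)$, and each row of $A$ has an entry of modulus at least $1/(L\sqrt d)$. Hence $f$ and its marginals $f^{\star\ell}$ are uniformly bounded and satisfy (1) with another constant.

Constants $c,C$ never depend on $n$, $m$ or $f$, and $n$ is always assumed large. A constant appearing in an exponent, as in $n^{C\epsilon}$, depends on $d$ and $s$ only. We set $\beta=d+(d-1)s$ and $\Lambda=\lceil\log^2n\rceil$. For $\mathbf j\in\{0,1,\dots\}^d$, we put $|\mathbf j|=\sum_\ell j_\ell$.

**Statistics of order $m$.** These are the statistics
$$T=\sum_{I\subset\{1,\dots,n\},\ |I|\le m}h_I\big((X_i)_{i\in I}\big),$$
where the $h_I$ are arbitrary locally integrable functions, which may depend on $n,d,s,L$. Define
$$\mathcal R(n,m)=\inf_{T\text{ of order }m}\ \sup_{f\in\mathcal F}E_f\big(T-K(f)\big)^2 .$$

**Polynomial functionals.** A polynomial of degree $m$ is a map $P(\mu)=\sum_{k\le m}\int h_k\,d\mu^{\otimes k}$ with real continuous kernels. Averaging each $h_k$ over $k$-tuples of distinct observations gives the U-statistic $U_n(P)$, which has order $m$ and mean $P(f)$.

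Let $Z=n^{-1/2}(Z_1+iZ_2)$, where $Z_1,Z_2$ are independent real Gaussian white noises of intensity $f$. The integrals $\int h\,dZ^{\otimes k}$ are orthogonal for different $k$. For symmetric $h$, their second absolute moment is $k!\,(2/n)^k\|h\|^2_{L_2(f^{\otimes k})}$. Since $E\,Z(\varphi)Z(\psi)=0$, they multiply without contraction terms (Itô, 1952; Janson, 1997). Thus $P(f+Z)$ is well defined, and $(PQ)(f+Z)=P(f+Z)Q(f+Z)$. The noise $Z$ serves only to bound risks.

**Polynomials of one variable.** If $q$ has degree at most $N$ and $|q|\le1$ on $[-1,1]$, the inequalities of A. and V. Markov (Rivlin, 1990) give
$$\sup_{[-1,1]}|q'|\le N^2,\qquad |q^{(k)}(0)|\le N^k.\tag{2}$$
The Fejér polynomial $\phi_N$, of degree $N-1$, is defined by
$$\phi_N(4\sin^2\vartheta)=\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^2=N^{-2}\sum_{k,l=1}^N\cos2(k-l)\vartheta .$$
These two expressions and $|\sin k\vartheta|\le |k\sin\vartheta|$ show that on $[0,4]$
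$$0\le\phi_N(x)\le\min\{1,4/(N^2x)\},\qquad 1-\phi_N(x)\le N^2x/12.\tag{3}$$

**Selectors.** A *selector* on a finite set $\mathcal V$ is a family of real polynomials $\pi=(\pi_v)_{v\in\mathcal V\cup\{\emptyset\}}$ whose sum is identically one. It imitates a random choice, with $\emptyset$ standing for abstention. At a complex argument, the *mass* of a set of outcomes is the sum of the corresponding $|\pi_v|$. The total mass is $\|\pi\|_1\ge1$.

The *chain* of selectors $\sigma^1,\dots,\sigma^k$ is the selector
$$\pi_v=\sum_{i\le k}\sigma^1_\emptyset\cdots\sigma^{i-1}_\emptyset\,\sigma^i_v,\qquad \pi_\emptyset=\sigma_\emptyset^1\cdots\sigma^k_\emptyset .$$
By backward induction, the moduli of all these terms add up to at most $\prod_i\|\sigma^i\|_1$.

Finally, $z\in\mathbb C^{\mathcal V}$ is *$t$-close* to $x\in[0,1]^{\mathcal V}$ if $|z_v-x_v|\le2t\sqrt{x_v}+t^2$ for every $v$.

## 3. Estimating the factorization measure at a given order

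**Proposition 3.1 (Convergence rates by order).** *Let $d\ge2$, $s>0$ and $L\ge L_0(d,s)$. If $2d\le m_n\le n$ and $\log m_n/\log n\to\gamma\in[0,1]$, then*
$$\mathcal R(n,m_n)=n^{-\alpha(\gamma)+o(1)},\qquad \alpha(\gamma)=\min\Big\{1,\ \frac{8s}{4s+1},\ \frac{8s+4\beta\gamma}{4s+d}\Big\}.$$
*In particular, the exponents are those of Table 1.*

| Smoothness | Exponent at order $n^{o(1)}$ | Unrestricted exponent | Least $\gamma$ giving the latter |
|---|---|---|---|
| $s\le\frac14$ | $\frac{8s}{4s+d}$ | $\frac{8s}{4s+1}$ | $\frac{2s(d-1)}{(4s+1)\beta}$ |
| $\frac14<s<\frac d4$ | $\frac{8s}{4s+d}$ | $1$ | $\frac{d-4s}{4\beta}$ |
| $s\ge\frac d4$ | $1$ | $1$ | $0$ |

*Table 1. Exponents of the mean squared error over $\mathcal F$.*

**Proof.** Propositions 4.1 and 4.2 give the lower bound. Proposition 4.3 gives the upper bound for $\gamma>0$.

For $\gamma=0$, take $H=n^{2/(4s+d)}$ and add $(2\pi)^{-d}\int_{|\xi|\le H}\hat\mu(\xi)\hat\mu(-\xi)\,d\xi$ to the polynomial of Proposition 5.1. By Lemmas 6.2 and 6.3, the resulting U-statistic of order $2d$ has risk at most $C(\log n)^{2d}(n^{-1}+n^{-8s/(4s+d)})$. Up to the logarithm, this is Barbedor's upper bound. ∎

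If $A$ is known, then $\|f\|_2^2=|\det A|^{-1}\prod_\ell\|p_\ell\|_2^2$ can be treated like $\|f^\star\|_2^2$ in Proposition 5.1. With $H=n^{2/(4s+1)}$, order $2d$ then gives the exponent $\min\{1,8s/(4s+1)\}$.

## 4. Risk bounds

### Lower bounds

Let $p$ be the convolution of the uniform density on $[-\frac12,\frac12]$ with the density proportional to $\exp(-1/(1-4u^2))$ on the same interval. It is smooth, supported in $[-1,1]$ and positive inside. It satisfies
$$\hat p(2\pi k)=0\quad(k\in\mathbb Z\setminus\{0\}),\qquad|\hat p(u)|\le Ce^{-c\sqrt{|u|}}.\tag{4}$$

Put $k_0=\lfloor2s\rfloor+1$. The perturbations $\nu$ of $p$ used below satisfy $\|\nu\|_2\le CR^{-s}$ and $\|\nu^{(k_0)}\|_2\le CR^{k_0-s}$ for some $R\ge1$. By Plancherel's identity, $p+\nu$ then satisfies (1) when $L_0$ is large.

**Proposition 4.1 (Risk lower bound at order $m$).** *For all large $n$ and all $2\le m\le n$,*
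$$\mathcal R(n,m)\ge c\,\big(n\log^{d-1}n\big)^{-\frac{8s}{4s+d}}\ m^{-\frac{4\beta}{4s+d}}.$$

**Proof.** Let $T$ have order $m$ and maximal risk $\Delta^2$. We may assume $\Delta\le1$. Averaging over permutations of the sample, we may also assume that $T$ is symmetric.

For $\theta$ in the torus $\mathbb T^{d-1}$, let $A_\theta$ be the product of Jacobi rotations in the planes $(1,2),\dots,(1,d)$, with the coordinates of $\theta$ as angles. Its entries have degree at most one in each angle, and its first column ranges over the whole unit sphere. Let $f_\theta(x)=p^{\otimes d}(A_\theta^Tx)$. This density is supported in the ball $\mathcal B=\{|x|\le\sqrt d\}$.

Fix an integer $R\ge R_0$, where $R_0$ is a large constant. Let $\Xi$ be the set of points $2\pi ka$, where $k$ is an integer in $[R,2R]$ and $a$ runs through a maximal $1/R$-separated subset of $\{|a|=1,\ |a|_\infty\le0.9\}$. Then $\Xi$ is $1$-separated and $|\Xi|\ge cR^d$.

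Write $c_\xi(x)=\cos(\xi\cdot x)$. For a bounded real function $\mu$ on $\mathcal B$ with integral one, put $\mu_\xi=\mu\,(c_\xi-\int c_\xi\mu)$ and
$$Q_\xi(\mu)=\binom n2\int T\ \mu_\xi^{\otimes2}\otimes\mu^{\otimes(n-2)}.\tag{5}$$
This is the coefficient of $t^2$ in $\int T\,(\mu+t\mu_\xi)^{\otimes n}$. Since $\mu+t\mu_\xi$ has integral one and $T$ has order $m$, that expression has degree at most $m$ in $t$. For the same reason, $Q_\xi$ has degree at most $m+2$ in $\mu$.

*Step 1: each frequency is measured at some angle.* For $\xi\in\Xi$, choose $\theta_\xi$ such that $A_{\theta_\xi}$ has first column $\xi/|\xi|$. Replace the first source density by $p(u)(1+t\cos|\xi|u)$, with $|t|\le R^{-s}$. By (4) this gives a density of $\mathcal F$, namely $\mu+t\mu_\xi$ with $\mu=f_{\theta_\xi}$.

Its factorization measure $K_t$ is a polynomial in $t$ of degree at most $2d$. By Lemma 6.1 and integration by parts,
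$$K_t=K_0+t^2\|p\|_2^{2d-2}\int p(u)^2\cos^2(|\xi|u)\,du+O(R^{-k_0}).$$
By (2), the remainder contributes $O(R^{2s-k_0})$ to the coefficient of $t^2$. That coefficient is therefore at least some constant $2c_1>0$ when $R_0$ is large.

The bias of $T$ along this family is a polynomial of degree at most $dm$, bounded by $\Delta$ for $|t|\le R^{-s}$. By (2), its coefficient of $t^2$ is at most $(dm)^2R^{2s}\Delta/2$ in modulus. Hence either $\Delta\ge cm^{-2}R^{-2s}$, or
$$Q_\xi(f_{\theta_\xi})\ge c_1\qquad\text{for all }\xi\in\Xi.\tag{6}$$
Assume (6) in Steps 2 and 3.

*Step 2: the measurement persists at other angles.* In the inversion formula
$$f_\theta(x)=(2\pi)^{-d}\int e^{-ix\cdot A_\theta\eta}\prod_\ell\hat p(\eta_\ell)\,d\eta,\qquad x\in\mathcal B,$$
keep $|\eta|\le C\log^2n$ and truncate the exponential series at degree $C'\log^2n$. Then add a multiple of $1_{\mathcal B}$ to make the integral equal to one. By (4), for suitable $C$ and $C'$ we obtain a real function $\tilde f_\theta$ on $\mathcal B$ with $\|\tilde f_\theta-f_\theta\|_\infty\le n^{-2d-4}$. It is a trigonometric polynomial of degree $O(\log^2n)$ in each angle. Consequently $Q_\xi(\tilde f_\theta)$ has degree $O(m\log^2n)$ in each angle.

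The kernels of $T$ may be very large, so the effect of this approximation must be controlled through the risk. Let $g_\theta\in\mathcal F$ have matrix $A_\theta$ and source densities $(1-1/n)p+\bar p/n$, where $\bar p(u)=p(u/2d)/2d$. Then $g_\theta\ge(1-1/n)^df_\theta$, and $g_\theta\ge cn^{-d}$ on $\mathcal B$. The risk bound gives $E_{g_\theta}T^2\le C$. With $\|\mu\|_\theta^2=\int\mu^2/g_\theta$, the Cauchy–Schwarz inequality yields
$$\Big|\int T\,\mu_1\otimes\cdots\otimes\mu_n\Big|\le C\prod_i\|\mu_i\|_\theta .$$

In this norm, $f_\theta$ and $\tilde f_\theta$ have size at most $1+C/n$ and differ by at most $Cn^{-d-4}$. The functions $(f_\theta)_\xi$ and $(\tilde f_\theta)_\xi$ have size at most $C$ and also differ by at most $Cn^{-d-4}$. Replacing the $n$ factors of (5) one at a time gives
$$|Q_\xi(\tilde f_\theta)-Q_\xi(f_\theta)|\le Cn^{-d-1}\qquad\text{for all }\theta.$$

A trigonometric polynomial with $k$ terms has mean square at least $1/k$ times its squared maximum. With (6) and $m\le n$, this gives
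$$\int_{\mathbb T^{d-1}}Q_\xi(f_\theta)^2\,d\theta\ge c\,(m\log^2n)^{1-d}.\tag{7}$$

*Step 3: each measured frequency adds variance.* Let $T_2(X_1,X_2)$ be the component indexed by $\{1,2\}$ in the Hoeffding decomposition of $T$ under $f_\theta$. Then $\binom n2ET_2^2\le\Delta^2$, and
$$Q_\xi(f_\theta)=\binom n2\iint T_2(x,y)f_\theta(x)f_\theta(y)\,c_\xi(x)c_\xi(y)\,dx\,dy.$$
The double integral is the average of the Fourier transform of $G=T_2\cdot(f_\theta\otimes f_\theta)$ at the four points $(\pm\xi,\pm\xi)$. As $G$ is supported in $\mathcal B^2$, the Plancherel–Pólya inequality bounds the sum of $|\hat G|^2$ over any $1$-separated set by $C\|G\|_2^2\le C\,ET_2^2$. Hence
$$\sum_{\xi\in\Xi}Q_\xi(f_\theta)^2\le Cn^2\Delta^2 .$$

Integrate this in $\theta$ and use (7). Together with the alternative of Step 1, we get
$$\Delta^2\ge c\min\big\{m^{-4}R^{-4s},\ R^dn^{-2}(m\log^2n)^{1-d}\big\}\qquad(R\ge R_0).$$
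The two terms agree at $R_1=(n^2m^{d-5}\log^{2d-2}n)^{1/(4s+d)}$, and their common value is the announced bound. If $R_1\ge R_0$, take $R=\lceil R_1\rceil$. Otherwise the common value is $O(n^{-2})$, and the next proposition applies. ∎

The remaining lower bounds are the classical ones of Bickel and Ritov (1988) and Birgé and Massart (1995), placed inside the ICA model.

**Proposition 4.2 (Risk lower bound for all estimators).** *Every estimator of $K(f)$ has maximal risk over $\mathcal F$ at least $c\,(n^{-1}+n^{-8s/(4s+1)})$.*

**Proof.** Take $A$ and $f_0$ as in Lemma 6.1. The support of $f_0$ is not a product of intervals, so $K(f_0)>0$. Replacing $A$ by $(1+t)A$ multiplies $K$ by $(1+t)^{-d}$. Since $p\ge0$ and $p''$ is bounded, $\sqrt p$ is Lipschitz, so the squared Hellinger distance between the two densities is $O(t^2)$. Le Cam's two-point bound with $t=cn^{-1/2}$ gives the term $c/n$.

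Next let $\psi\ne0$ be smooth, supported in $(0,1)$, with $k_0$ vanishing moments. For an even integer $R\asymp n^{2/(4s+1)}$, perturb the first source by
$$\nu(u)=cR^{-s}\sum_{0\le k<R/2}\pm\,\psi(Ru-k),$$
with independent uniform signs and $c$ small. Lemma 6.1 gives $K(f_\nu)-K(f_0)\ge c'R^{-2s}-CR^{-k_0}$. The likelihood ratio of the resulting mixture against $f_0^{\otimes n}$ has second moment at most
$$\cosh(CnR^{-2s-1})^{R/2}\le\exp(Cn^2R^{-4s-1})\le C.$$
So the two hypotheses cannot be tested with vanishing error, and the risk is at least $cR^{-4s}$. ∎

### Upper bound

**Proposition 4.3 (Risk upper bound at order $n^{\gamma_0}$).** *For $0<\gamma_0\le1$, $\ \mathcal R(n,\lfloor n^{\gamma_0}\rfloor)\le n^{-\alpha(\gamma_0)+o(1)}$.*

**Proof.** The source variances lie in $[1/(12L^2),L^2]$. After rescaling the sources and enlarging $L$, we may assume that they equal one.

Fix $0<a<\alpha(\gamma_0)$. Since $\alpha$ is continuous and $\alpha(a/4)>a$, there is $\gamma\in(0,\gamma_0)$ with $\gamma\le a/4$ and $a<\alpha(\gamma)$. Put
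$$m=\lfloor n^\gamma\rfloor,\qquad\tau=n^{-a/2},\qquad H=\tau^{-1/(2s)},\qquad H_1=(m^2\tau)^{-1/(2s)}.$$
The three inequalities contained in $a<\alpha(\gamma)$ give, for some $\lambda\in(0,1/4]$,
$$n^{-1}\le\tau^2,\qquad H\le n^{2-4\lambda}\tau^2,\qquad H_1^dm^{1-d}\le n^2\tau^2.\tag{8}$$

For each sufficiently small $\epsilon>0$, we construct a polynomial $P_1$ of degree at most $n^{C\epsilon}m$ such that
$$\sup_{f\in\mathcal F}E\big|P_1(f+Z)-\|f\|_2^2\big|^2\le n^{C\epsilon}\tau^2.\tag{9}$$
This is enough. With $P_0$ from Proposition 5.1, Lemma 6.2 shows that $U_n(P_0+P_1)$ has risk at most $n^{-a+C\epsilon}$, and its order is below $n^{\gamma_0}$. We then let $\epsilon\downarrow0$ and $a\uparrow\alpha(\gamma_0)$.

*Step 1: the selectors.* Let $C_0$ be the constant of Proposition 5.2, and put $D=\lceil n^{(C_0+1)\epsilon}m\rceil\le m^2$. Let $\pi$ be the selector of Proposition 5.3. It picks an approximate demixing matrix $W$ in a finite set $\mathcal W$.

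For $W\in\mathcal W$, $\ell\le d$ and $m<2^j\le H$, consider the directional energies $\mathcal E_v$, $v\in\mathcal V_{\ell j}$, of Proposition 5.4. Put $x_v=c_02^{2js}\mathcal E_v$, with $c_0$ so small that $x_v(f)\le1$ always. Let $\pi^{W\ell j}$ be the selector of Proposition 5.2 in these variables, with
$$N=N_j=\min\{m,\lceil2^{-js}\tau^{-1/2}\rceil\}.$$

Suppose $\delta(W)\le\delta_0$, in the notation of Propositions 5.3 and 5.4. Then condition (14) holds at $f$. For $\rho_{\ell j}\ge\tau$ this follows from Proposition 5.4. For $\rho_{\ell j}<\tau$ it follows from $\sum_vx_v(f)\le C2^{2js}\tau\le CN_j^{-2}$. Propositions 5.2 and 5.4 also show that each correct outcome $v$ of $\pi^{W\ell j}$ satisfies
$$\Big(v\ne\emptyset\ \text{ and }\ |v-b_\ell|\le n^{C_1\epsilon}2^{-j}\Big)\qquad\text{or}\qquad\rho_{\ell j}\le n^\epsilon\max\{\tau,\,2^{-2js}m^{-2}\}.\tag{10}$$
In words, either the direction of source $\ell$ has been found, or that source has little energy at level $j$.

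A *configuration* $\chi$ is either $\emptyset$, or a matrix $W$ together with an outcome $v_{\ell j}$ of each $\pi^{W\ell j}$. Its weight is $\Pi_\emptyset=\pi_\emptyset$ or
$$\Pi_\chi=\pi_W\prod_{\ell,j}\pi^{W\ell j}_{v_{\ell j}}.$$
The weights sum identically to one. There are at most $\exp(C\log^2n)$ configurations. A configuration is called correct if all its outcomes are correct.

*Step 2: the polynomial.* For $2^j\le m$, let $v_{\ell j}$ be the $\ell$th basis vector. For $\chi\ne\emptyset$, let $\Gamma_\chi$ be the union of the following symmetric sets.

- For each $\mathbf j$ with $2^{|\mathbf j|}\le H_1$, the box $\{\xi:|\xi_\ell|\le2^{j_\ell}+n^\epsilon H_1/m\text{ for all }\ell\}$.
- For each $\mathbf j$ with $2^{|\mathbf j|}\le H$ and no $v_{\ell j_\ell}$ equal to $\emptyset$, the points within distance $2dn^{C_1\epsilon}$ of $\{\sum_\ell u_\ell v_{\ell j_\ell}:|u_\ell|\le2^{j_\ell+1}\}$.

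Expanding the product of its sides, a box has volume at most $n^{C\epsilon}H_1(1+H_1/m)^{d-1}$. A set of the second kind is covered by $CH$ balls of radius $Cn^{C_1\epsilon}$. By (8),
$$|\Gamma_\chi|\le n^{2+C\epsilon}\tau^2.\tag{11}$$

With the energies of Lemma 6.3, define
$$P_1=\sum_\chi\Pi_\chi V_\chi,\qquad V_\chi=(2\pi)^{-d}|\det W|\ \mathcal E^W_{1_{\Gamma_\chi}},\qquad V_\emptyset=0.$$
The degree of $P_1$ is at most $n^{C\epsilon}m$. By Plancherel's identity, $0\le V_\chi(f)\le\|f\|_2^2$. The deficit is at most $C\int_{\Gamma_\chi^c}|\hat g|^2$, where $g$ is the density of $WX$.

*Step 3: correct configurations miss little energy.* Let $\chi$ be correct, so that $\delta(W)\le C/m$. Use the coordinates $\eta=(WA)^T\xi$ of Proposition 5.4. Cut frequency space into the blocks
$$B_{\mathbf j}=\{2^{j_\ell-1}<|\eta_\ell|\le2^{j_\ell}\text{ for all }\ell\},$$
omitting the lower restriction when $j_\ell=0$. Up to a bounded Jacobian, $\int_{B_{\mathbf j}}|\hat g|^2$ is a product of $d$ factors. Factor $\ell$ is at most $C2^{-2sj_\ell}$, and also at most $C\rho_{\ell j_\ell}$ when $2^{j_\ell}>m$.

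The blocks with $2^{|\mathbf j|}>H$ carry total energy at most $C\tau\log^dn$. The blocks with $2^{|\mathbf j|}\le H_1$ lie in the boxes, because $|\xi-\eta|\le CH_1/m$ on them.

Consider a block with $H_1<2^{|\mathbf j|}\le H$. The first alternative of (10) is automatic when $2^j\le m$. If that alternative holds for every pair $(\ell,j_\ell)$, the block lies in the corresponding set of the second kind, since its points are of the form $\sum_\ell u_\ell b_\ell$ with $|u_\ell|\le2^{j_\ell+1}$. Otherwise the second alternative holds for some $\ell$, and the energy of the block is at most
$$Cn^\epsilon\max\{\tau,m^{-2}2^{-2s|\mathbf j|}\}\le Cn^\epsilon\tau.$$
Summing over the blocks, we obtain
$$\big|V_\chi(f)-\|f\|_2^2\big|\le n^{2\epsilon}\tau\qquad\text{for correct }\chi.\tag{12}$$

*Step 4: the weights at $f+Z$.* By Lemma 6.3, $x_v(f+Z)$ is $t_v$-close to $x_v(f)$, where $t_v=\sqrt{c_0}\,2^{js}\max\{|Y_1|,|Y_2|^{1/2}\}$. For $k\ge2$, that lemma and (8) give
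$$\|N_jt_v\|_{L_k}\le C\sqrt k\,H^{1/4}(n\tau)^{-1/2}\le C\sqrt k\,n^{-\lambda}.$$
The same final bound holds for $m|\zeta|$, where $\zeta$ is the Gaussian vector of Proposition 5.3, because $m\le n^{1/4}$. Let $t$ be the maximum of these polynomially many variables. Then $\|t\|_{L_k}\le C\sqrt{k\log n}\,n^{-\lambda}$. Hence any variable of the form $\Theta=\exp(n^{C\epsilon}t)$ satisfies $E\Theta^4\le2$ when $\epsilon$ is small. We allow this $C$ to increase from line to line.

For $\delta(W)\le\delta_0$, apply Proposition 5.2(b) to the $O(\log n)$ selectors $\pi^{W\ell j}$. Their product has total mass at most $2\Theta$. The tuples containing a wrong outcome have mass at most $C2^{-\Lambda/2}\,\Theta\log n$.

For $\delta(W)>\delta_0$, Proposition 5.2(a) bounds the mass of the product by $\exp(Cn^{C_0\epsilon}m\log n)\,\Theta$. On the other hand, $|\pi_W|\le3\Lambda e^{-cD}\Theta$. By the choice of $D$, all these $W$ together contribute at most $2^{-\Lambda}\Theta$.

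Combining this with Proposition 5.3 gives
$$\sum_\chi|\Pi_\chi(f+Z)|\le3\Theta,\qquad\sum_{\chi\text{ wrong}}|\Pi_\chi(f+Z)|\le2^{-\Lambda/3}\Theta.\tag{13}$$

*Step 5: conclusion.* Let $Y=\max_\chi|V_\chi(f+Z)-V_\chi(f)|$. Apply Lemma 6.3 with moments of order $\Lambda$, and use (8), (11) and the bound on the number of configurations. This gives $\|Y\|_{L_4}\le n^{C\epsilon}\tau$. Since the weights sum to one, (12) and (13) give
$$\big|P_1(f+Z)-\|f\|_2^2\big|\le3\Theta\,(Y+n^{2\epsilon}\tau)+C2^{-\Lambda/3}\Theta.$$
The Cauchy–Schwarz inequality now yields (9). ∎

### Implementation issues

The statistic of Proposition 4.3 depends on $s$ and $L$. It establishes the sharpness of the lower bound and is not proposed for numerical use. We have not determined the factor $n^{o(1)}$ in Proposition 3.1.

The practical content lies in the lower bound. No change of wavelet, deterministic resolution, sample split or fixed-order bias correction can improve Barbedor's best exponent. Thresholding and data-driven rotations are not subject to this restriction, since in general they do not produce statistics of bounded order.

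## 5. Appendix 1 – Propositions

In Propositions 5.2–5.4, $\epsilon$ is a fixed number in $(0,1/(5d)]$.

The first proposition truncates a multilinear expansion, in the spirit of Kerkyacharian and Picard (1996) and Tchetgen et al. (2008).

**Proposition 5.1 (Terms involving the marginals).** *For $1\le H\le n^2$, there is a polynomial $P_0$ of degree $2d$ such that, for all $f\in\mathcal F$,*
$$E\big|P_0(f+Z)-K(f)+\|f\|_2^2\big|^2\le C(\log n)^{2d}\big(H^{-4s}+n^{-1}+Hn^{-2}\big).$$

**Proof.** We have $K(f)-\|f\|_2^2=\prod_\ell\|f^{\star\ell}\|_2^2-2\int ff^\star$. Replace each $\|f^{\star\ell}\|_2^2$ by $(2\pi)^{-1}$ times the energy of the $\ell$th marginal on $[-H,H]$. By (1) and Lemma 6.3, the error at $f+Z$ is $O(H^{-2s}+n^{-1/2}+\sqrt H/n)$ in every fixed $L_k$. By Hölder's inequality, so is the error of the product.

For the cross term, let $(k_j)_{j\ge0}$ be the real even kernels of a smooth Littlewood–Paley decomposition on $\mathbb R$. They satisfy $\|k_j\|_1\le C$ and $\|k_j\|_2^2\le C2^j$. Put
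$$M_{\mathbf j}(\mu)=\int\prod_\ell k_{j_\ell}(x_0^\ell-x_\ell^\ell)\,d\mu(x_0)\cdots d\mu(x_d),$$
where superscripts denote coordinates. Then $\int ff^\star=\sum_{\mathbf j}M_{\mathbf j}(f)$. By (1) for $f$ and its marginals, $|M_{\mathbf j}(f)|\le C2^{-s(|\mathbf j|+\max_\ell j_\ell)}$. Keep the $O(\log^dn)$ indices with $2^{|\mathbf j|+\max_\ell j_\ell}\le H^2$. The others contribute $O(H^{-2s}\log^dn)$.

Expand $M_{\mathbf j}(f+Z)-M_{\mathbf j}(f)$ multilinearly. A term in which $x_0$ is integrated against $f$ has a bounded kernel, hence second moment $O(1/n)$. Consider a term in which $Z$ integrates $x_0$ and the $x_\ell$ with $\ell\in I$. Its second moment is at most $Cn^{-1-|I|}\prod_{\ell\in I}2^{j_\ell}$. For $|I|=i\ge1$, the truncation gives
$$\prod_{\ell\in I}2^{j_\ell}\le H^{2i/(i+1)}\le Hn^{i-1}.$$
So every term has second moment $O(n^{-1}+Hn^{-2})$. ∎

**Proposition 5.2 (Selecting a heavy coordinate).** *Let $1\le N\le n$ be an integer and let $|\mathcal V|\le n^{3d}$. There are $C_0=C_0(d)$ and a selector $\pi$ in the variables $(z_v)_{v\in\mathcal V}$, of degree at most $n^{C_0\epsilon}N$, with the following properties. Let $z$ be $t$-close to $x$, and put $x_*=\max_vx_v$ and $\Theta=\exp(n^{C_0\epsilon}Nt)$.*

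*(a) In all cases, $\|\pi(z)\|_1\le\exp(n^{C_0\epsilon}N)\,\Theta$.*

*(b) Call $v$ correct if $x_v\ge n^{-3\epsilon}x_*$, and call $\emptyset$ correct if $x_*<8\Lambda N^{-2}$. If*
$$\sum_vx_v\le n^{d\epsilon^2}\max\{x_*,N^{-2}\},\tag{14}$$
*then $\|\pi(z)\|_1\le(1+2^{-\Lambda})\Theta$, and the wrong outcomes have mass at most $2^{-\Lambda/2}\Theta$.*

**Proof.** Put
$$I=\lceil1/\epsilon\rceil,\qquad B=N^{1/I}\le n^\epsilon,\qquad N_i=\lceil B^i\rceil,\qquad M=\lceil6n^{d\epsilon^2}B^2\Lambda\rceil.$$
We chain stages $i=1,\dots,I$. Stage $i$ consists of $k_i=k^{I-i+1}$ copies of the trial of Lemma 6.4, with $q=1-\phi_{N_i}$. Here $k=\lceil(2C+1)\sqrt M\Lambda\rceil$, with $C$ the constant of that lemma, so that
$$k_i\ge\Lambda+C\sqrt M\Lambda\sum_{i'>i}k_{i'}.\tag{15}$$

Since $k\le Bn^{d\epsilon^2}$, we have $k_iN_i\le2n^{(2d+1)\epsilon}N$. For a suitable $C_0$, this gives the degree bound and (a). It also shows that the factors $\Theta$ of all the trials have product at most $\exp(n^{C_0\epsilon}Nt)$.

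Assume (14). Let $i_*$ be the first $i\le I$ with $N_i^2x_*\ge8\Lambda$, or $\infty$ if there is none. As $N_0=1$, we have $i_*\ge1$. At each stage $i\le i_*$,
$$N_i^2x_*\le4B^2N_{i-1}^2x_*\le32B^2\Lambda.$$
By (3), an active $v$ satisfies $N_i^2x_v>6$. So at these stages every active $v$ is correct, and by (14) there are fewer than $M$ of them. Lemma 6.4(b) therefore applies.

It follows that the chain stopped after stage $\min(i_*,I)$ has total mass at most $\Theta$. Its terms ending at an inactive $v$ have mass at most $3|\mathcal V|2^{-\Lambda}\Theta\sum_ik_i$.

If $i_*=\infty$, then $\emptyset$ is correct and the proof is complete. Otherwise, (3) gives $q(x_*)\ge1-1/(2\Lambda)$ at stage $i_*$. Every term surviving that stage therefore carries a factor $2^{-k_{i_*}}$. By Lemma 6.4(a) for the later stages and by (15), the surviving terms have total mass at most $2^{-\Lambda}\Theta$. ∎

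In the next two propositions the sources have unit variance, and all matrices $W$ satisfy $\|W\|,\|W^{-1}\|\le L$. We write $\delta(W)$ for the operator-norm distance from $WA$ to the set of signed permutation matrices.

**Proposition 5.3 (Selecting a demixing matrix).** *Let $m,D$ be integers with $1\le m\le D\le m^2\le n$. There are a set $\mathcal W$ of at most $n^{d^2}$ matrices and a selector $\pi$ on $\mathcal W$, of degree at most $n^\epsilon D$ in $\mu$, with the following property.*

*Call $W$ correct if $\delta(W)\le C/m$, and call all other outcomes wrong. Let $\zeta$ be the vector of moments of $Z$ of orders $1,\dots,r_0$, for a constant $r_0=r_0(L)$, and let $\Theta=\exp(n^{2\epsilon}D|\zeta|)$. At $f+Z$, the total mass is at most $\Theta$, the wrong outcomes have mass at most $2^{-\Lambda/2}\Theta$, and*
$$|\pi_W|\le3\Lambda e^{-cD\delta(W)^2}\,\Theta .$$

**Proof.** We use a cumulant contrast, as in Comon (1994). Let $\kappa_{r\ell}$ be the $r$th cumulant of $S^\ell$. Choose an even $r_0$ with $(r_0-1)!!>2(2L)^{r_0}$. Then $\sum_{r=3}^{r_0}\kappa_{r\ell}^2\ge c>0$. Otherwise the central moment of order $r_0$ would be close to the Gaussian one, which the support condition forbids.

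For $Y=WX$, let $\Psi_W$ list the entries of $\mathrm{Cov}(Y)-I$ and the cumulants $\mathrm{cum}(Y^{a_1},\dots,Y^{a_r})$ with $a_1\ne a_2$ and $3\le r\le r_0$. These are polynomials in the moments of $\mu$. At $f$, the vector $\Psi_W$ is a Lipschitz function of $O=WA$ that vanishes at signed permutations. If $O$ is orthogonal, then
$$|\Psi_W(f)|^2=\sum_\ell\Big(\sum_{r=3}^{r_0}\kappa_{r\ell}^2\Big)\Big(1-\sum_aO_{a\ell}^4\Big)\ge c\sum_\ell\big(1-\max_a|O_{a\ell}|\big)\ge c\,\delta(W)^2.$$
A general $O$ is within $\|OO^T-I\|\le|\Psi_W(f)|$ of its orthogonal polar factor. Hence $|\Psi_W(f)|\asymp\delta(W)$ in all cases.

Let $x_W$ be the sum of the squared entries of $\Psi_W$, multiplied by a constant such that $x_W(f)\le1$. If $|\zeta|\le1$, then $z=(x_W(f+Z))$ is $t$-close to $x=(x_W(f))$, with $t=C|\zeta|$.

Let $\mathcal W$ be a maximal $c/(m\sqrt\Lambda)$-separated set of admissible matrices, with $c$ small, and take
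$$q(x)=\phi_m(x)(1-x/4)^D.$$
By (3), an active $W$ has $\delta(W)\le C/m$, so fewer than $M=\lceil C\Lambda^{d^2/2}\rceil$ matrices are active. Also $1-q(x)\le m^2x$, so the point of $\mathcal W$ nearest to $A^{-1}$ has $q\ge1-1/(2\Lambda)$.

Let $\pi$ be the chain of $\Lambda$ trials of Lemma 6.4. For $|\zeta|\le1$, part (b) of the lemma gives the first two bounds, with $\exp(n^\epsilon D|\zeta|)$ in place of $\Theta$. It gives the third as well, because (16) below implies $|\phi_m(z_W)|\le e^{6mt}$ and $|1-z_W/4|\le(1-x_W/4)e^{8t}$.

Each quantity just bounded is the norm of a vector-valued polynomial in $\zeta$, of degree at most $n^\epsilon D$. By the maximum principle, its value for $|\zeta|>1$ is at most $|\zeta|^{n^\epsilon D}$ times its supremum on the complex unit ball. This gives the stated bounds for every $\zeta$. ∎

We now define the directional energies. Cut the face $\{v\in[-1,1]^d:v_\ell=1\}$ into cubes of side $2^{-j}$, and let $\mathcal V_{\ell j}$ be the set of their centres. With $r=\epsilon^{-2}+2s+d$, put
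$$w(u)=\min\{|u|,|u|^{-1}\}^r,\qquad\omega_v(\xi)=w(2^{-j}\xi_\ell)\,1\{\xi/\xi_\ell\text{ lies in the cube of }v\}.$$
Let $\mathcal E_v=\mathcal E^W_{\omega_v}$, as in Lemma 6.3. Then $\int\omega_v\le C2^j$, and (1) gives $\mathcal E_v(f)\le C2^{-2js}$ for every $W$.

Let $\delta_0=1/(10d)$. When $\delta(W)\le\delta_0$, relabel the sources and change their signs so that $\|WA-I\|=\delta(W)$. Let $b_\ell$ be the $\ell$th column of $(WA)^{-T}$, rescaled so that its $\ell$th coordinate is one. Put
$$\rho_{\ell j}=\int w(2^{-j}u)|\hat p_\ell(u)|^2du.$$

**Proposition 5.4 (Concentration of the directional energies).** *Let $\delta(W)\le\delta_0$ and $2^j\ge n^{\epsilon^2}$. Then $\sum_v\mathcal E_v(f)\le C\rho_{\ell j}$. If moreover $\rho_{\ell j}\ge n^{-1/2}$, then*
$$\mathcal E_*:=\max_v\mathcal E_v(f)\ge c\,n^{-(d-1)\epsilon^2}\rho_{\ell j},$$
*and every $v$ with $\mathcal E_v(f)\ge n^{-3\epsilon}\mathcal E_*$ satisfies $|v-b_\ell|\le n^{C_1\epsilon}2^{-j}$, where $C_1=1+3/s$.*

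**Proof.** Write $\rho=\rho_{\ell j}$ and $\kappa=n^{\epsilon^2}$, so that $\kappa^{-r}\le1/n$. With $\eta=(WA)^T\xi$,
$$\sum_v\mathcal E_v(f)=\int_{\{|\xi_\ell|=|\xi|_\infty\}}w(2^{-j}\xi_\ell)\prod_k|\hat p_k(\eta_k)|^2d\xi .$$
On this cone $|\eta_\ell/\xi_\ell|\in[\frac12,2]$, so $w(2^{-j}\xi_\ell)\asymp w(2^{-j}\eta_\ell)$. This proves the first claim.

The cone contains the set where $|\eta_\ell|\ge1$ and $|\eta_k|\le1/(2L)$ for all $k\ne\ell$. On that set $|\hat p_k(\eta_k)|\ge\frac12$ for $k\ne\ell$. Hence the integral is at least $c\rho-C/n$.

Let $V\ge1$. By (1), the region where $|\eta_k|>V$ for some $k\ne\ell$ contributes at most $C\rho V^{-2s}$. The region $|\eta_\ell|<2^j/\kappa$ contributes at most $C/n$. Elsewhere, $|\xi/\xi_\ell-b_\ell|\le CV\kappa2^{-j}$. Therefore
$$\sum_{|v-b_\ell|>CV\kappa2^{-j}}\mathcal E_v(f)\le C\rho V^{-2s}+C/n.$$

Taking for $V$ a large constant shows that $O(\kappa^{d-1})$ cubes carry energy at least $c\rho$. This gives the bound on $\mathcal E_*$. It follows that $\mathcal E_v(f)\ge n^{-3\epsilon}\mathcal E_*$ implies $\mathcal E_v(f)\ge n^{-4\epsilon}\rho$. Taking $V=n^{3\epsilon/s}$ proves the last claim. ∎

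## 6. Appendix 2 – Lemmas

**Lemma 6.1 (Perturbing one source).** *Let $A$ be orthogonal, with all entries of its first column at most $0.9$ in modulus. Let $f_\nu$ be the density with matrix $A$ and source densities $p+\nu,p,\dots,p$, where $\nu$ is bounded and supported in $[-1,1]$. Put $\|\nu\|_-=\sup\{|\int\nu\varphi|:\|\varphi\|_{C^{k_0}}\le1\}$. Then, uniformly in $A$ and $\nu$,*
$$K(f_\nu)=K(f_0)+\|p\|_2^{2d-2}\|\nu\|_2^2+O(\|\nu\|_-).$$

**Proof.** Each row of $A$ has an entry bounded away from zero outside the first column. So $\sum_{k\ge2}A_{\ell k}S^k$ has a density $\varphi_\ell$ whose derivatives of each order are uniformly bounded. The perturbation changes the $\ell$th marginal by $\int\nu(u)\varphi_\ell(\cdot-A_{\ell1}u)\,du$. As $\|\nu\|_-\le2$, it follows that $\|f_\nu^\star-f_0^\star\|_{C^{k_0}}=O(\|\nu\|_-)$.

Now expand the squared norm of $(f_0-f_\nu^\star)+(f_\nu-f_0)$. The first square is $K(f_0)+O(\|\nu\|_-)$, and the second is $\|p\|_2^{2d-2}\|\nu\|_2^2$. The scalar product is $O(\|\nu\|_-)$, because $f_0-f_\nu^\star$ is bounded in $C^{k_0}$. ∎

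**Lemma 6.2 (Gaussian substitution).** *If $P$ has degree at most $n/2$, then for every real $y$,*
$$E_f(U_n(P)-y)^2\le E|P(f+Z)-y|^2.$$

**Proof.** Write $P(f+\mu)=P(f)+\sum_{k\ge1}\int P_k\,d\mu^{\otimes k}$, with symmetric $P_k$. The $k$th Hoeffding component of $U_n(P)$ is the U-statistic whose kernel is $P_k$ centred in each variable (Serfling, 1980). Centring is a contraction of $L_2(f^{\otimes k})$, so
$$\mathrm{Var}\,U_n(P)\le\sum_{k\ge1}\binom nk^{-1}\|P_k\|^2\le\sum_{k\ge1}k!\,(2/n)^k\|P_k\|^2=E|P(f+Z)-P(f)|^2.$$
Both variables have mean $P(f)$. ∎

**Lemma 6.3 (Fourier energies).** *Let $W$ be a linear map such that $WX$ has a density $g\le C$. For an even integrable function $\omega$ with values in $[0,1]$, put*
$$\mathcal E^W_\omega(\mu)=\int\omega(\xi)\,\hat\mu(W^T\xi)\,\hat\mu(-W^T\xi)\,d\xi .$$
*Then $\mathcal E^W_\omega(f+Z)=\mathcal E^W_\omega(f)+2\,\mathcal E^W_\omega(f)^{1/2}\,Y_1+Y_2$, where for $k\ge2$*
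$$\|Y_1\|_{L_k}\le C\sqrt{k/n},\qquad\|Y_2\|_{L_k}\le Ck\,n^{-1}\Big(\int\omega\Big)^{1/2}.$$

**Proof.** The kernel of this quadratic polynomial is $\hat\omega(Wx-Wy)$. Since $\omega^2\le\omega$, Plancherel's identity gives
$$\int(\hat\omega*g)^2g\le C\,\mathcal E_\omega^W(f),\qquad\iint\hat\omega(x-y)^2g(x)g(y)\,dx\,dy\le C\int\omega.$$
This proves the case $k=2$. The general case follows from hypercontractivity: on the Gaussian chaos of order $i$, $\|\cdot\|_{L_k}\le(k-1)^{i/2}\|\cdot\|_{L_2}$ (Janson, 1997). ∎

**Lemma 6.4 (One trial).** *Let $M\ge2$ and $N\ge1$ be integers, and let $|\mathcal V|\le2^\Lambda$. Let $q$ be a polynomial of degree at most $N$ with $0\le q\le1$ on $[0,4]$. There is a selector $\sigma$ of degree at most $5\sqrt MN\Lambda$ with the following properties.*

*Let $z$ be $t$-close to $x$, and put $\Theta=\exp(CM^3N\Lambda t)$, with $C$ an absolute constant. Call $v$ active if $q(x_v)>\frac12$.*

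*(a) In all cases, $\|\sigma(z)\|_1\le2^{C\sqrt M\Lambda}\,\Theta$.*

*(b) If fewer than $M$ indices are active, then $\|\sigma(z)\|_1\le\Theta$ and $|\sigma_v(z)|\le3|q(z_v)|^\Lambda\Theta$. For inactive $v$, $|\sigma_v(z)|\le3\cdot2^{-\Lambda}\Theta$. If in addition some $q(x_v)\ge1-1/(2\Lambda)$, then $|\sigma_\emptyset(z)|\le\Theta/2$.*

**Proof.** Choose $\sqrt{z_v}$ with nonnegative real part, and put $h=|\sqrt{z_v}-\sqrt{x_v}|$. Then $h\max\{h,\sqrt{x_v}\}\le|z_v-x_v|$, which forces $h\le3t$. Apply (2) to $y\mapsto q(y^2)$ on $[\sqrt{x_v}-1,\sqrt{x_v}+1]$ and sum its Taylor series. This gives
$$|q(z_v)-q(x_v)|\le e^{6Nt}-1.\tag{16}$$

We use repeatedly the inequality $k(e^y-1)\le e^{ky}-1$, valid for $k\ge1$ and $y\ge0$. Put $y_v=q(x_v)^\Lambda$ and $y'_v=q(z_v)^\Lambda$. Let $a_v=1$ if $v$ is active and $a_v=\frac12$ otherwise. By (16),
$$|y'_v-y_v|\le(a_v+e^{6Nt}-1)^\Lambda-a_v^\Lambda\le a_v^\Lambda\,(e^{12N\Lambda t}-1).\tag{17}$$

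Let $J=\lceil4\sqrt M\rceil$, $F(y)=\phi_J(y/M)$ and $F_1(y)=(1-F(y))/y$. With $G=\sum_vy_v$ and $G'=\sum_vy'_v$, define
$$\sigma_v(z)=y'_v\,F_1(G'),\qquad\sigma_\emptyset(z)=F(G').$$
These polynomials sum to one and have the stated degree.

By (3), on $[0,4M]$ we have $0\le F(y)\le\min\{1,1/(4y)\}$ and $0\le F_1\le3$. By (2), each differentiation multiplies their supremum on this interval by at most $13$. Hence, for $y\in[0,4M]$ and complex $y'$,
$$\max\big\{|F(y')-F(y)|,\ \tfrac13|F_1(y')-F_1(y)|\big\}\le(1+13|y'-y|)^J-1.\tag{18}$$

Put $u=12MN\Lambda t$. In all cases $\sum_v|y'_v|\le2^\Lambda e^u$. So (18) at $y=0$ gives $\|\sigma(z)\|_1\le(14\cdot2^\Lambda e^u)^{J+1}$, which proves (a).

In case (b), $\sum_va_v^\Lambda\le M$. Thus $G\le M$, and (17) gives $\sum_v|y'_v-y_v|\le e^u-1$. The right side of (18) at $(y,y')=(G,G')$ is then at most $\iota=e^{13Ju}-1$. Since $GF_1(G)+F(G)=1$,
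$$\|\sigma(z)\|_1\le(G+e^u-1)(F_1(G)+3\iota)+F(G)+\iota\le1+7M(e^{14Ju}-1)\le\Theta.$$
The bounds on $\sigma_v$ follow from $|F_1(G')|\le3(1+\iota)$ and (17). Finally, if some $q(x_v)\ge1-1/(2\Lambda)$, then $G\ge\frac12$, and $|\sigma_\emptyset(z)|\le\frac12+\iota\le\Theta/2$. ∎
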